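# When Noisy Certification Pays: Sharp Conditions for a Duopoly with Loss-Averse Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Vu (2025) show that slightly noisy certification can be more profitable for Bertrand duopolists than accurate certification if buyers are sufficiently loss averse. They assume that quality gaps are nondecreasing, that each quality is more than twice as likely as all lower ones together, and that the same threshold strategies form an equilibrium with and without noise. We obtain a reversal without these assumptions. For every finite quality distribution other than two equally likely values, every precision strictly between zero and one, and every fee, sufficiently strong loss aversion yields a noisy equilibrium that is more profitable than every symmetric accurate equilibrium. For small noise and unchanged threshold strategies, we determine exactly which distributions admit a reversal and compute the critical degree of loss aversion. The factor two can be lowered to the golden ratio and no further. Finally, we allow any technology with finitely many outcomes. For small fees, some technology has a symmetric equilibrium that beats accurate certification if and only if loss aversion exceeds an explicit threshold. The threshold is zero if the lowest quality has probability $q_1<1/2$, and $2q_1$ otherwise.

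## 1 Introduction

Hygiene inspections, laboratory tests and marketplace badges all misclassify some products. A seller who pays for such an assessment might be expected to want it to be reliable, since a reliable grade sets his product apart from a rival's. But an unreliable grade also makes a purchase risky. If buyers dislike receiving less than they expected, they discount some grades more heavily than others, and unequal discounts can relax price competition.

Shapiro and Vu (2025), henceforth SV, formalize this trade-off. Two privately informed sellers may buy a test that reports true quality with probability $\alpha$ and a random draw from the prior otherwise. SV show that noise lowers profit when buyers are risk neutral. Their main result for many quality levels is that loss aversion can reverse the ranking. It requires $\alpha$ close to one, the same equilibrium strategies in both environments, nondecreasing gaps between qualities, and probabilities satisfying $q_k>2(q_1+\dots+q_{k-1})$. The last condition puts more than two thirds of the probability on the best quality.

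Three questions arise. Does a reversal need such a special distribution? How much loss aversion does it take? How much of the answer depends on the particular way in which the test errs?

Our first main result removes the restrictions (Proposition 3). Fix any $\alpha\in(0,1)$, any fee, and any finite quality distribution except two equally likely values. Once loss aversion exceeds an explicit bound, it is an equilibrium for all sellers to certify and disclose. This equilibrium is more profitable than every symmetric equilibrium under accurate certification. If the two highest qualities have different probabilities and loss aversion is large enough, it is also the only equilibrium with a common threshold for certification and disclosure.

Our second result concerns SV's own comparison, with small noise and unchanged threshold strategies (Proposition 4). We compute two numbers, $J$ and $B>0$, from the distribution and the threshold. With loss-aversion coefficient $b$, small noise raises profit if $bJ>B$ and lowers it if $bJ<B$. SV's conclusion therefore holds if and only if $J>0$. It follows that the best constant in their growth condition is the golden ratio (Proposition 5).

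Our third result covers all technologies with finitely many outcomes (Proposition 6). For small fees, noise can be profitable exactly when $b>0$ if $q_1<1/2$, and exactly when $b>2q_1$ if $q_1\ge1/2$. Thus, at small fees, the need for very strong loss aversion comes from the form of SV's test. A suitably chosen test works at $b=2$ for every distribution.

## 2 Literature review

The closest work is SV, whose model we use. Besides the result above (their Proposition 5), they give an exact profitability condition for two types when only the high type certifies (their Proposition 2). They also rank threshold equilibria under risk neutrality (their Proposition 4). We extend that ranking to all finite technologies and all symmetric equilibria. The decomposition of profit into a quality term and a loss term in our Proposition 4, and the idea of differentiating it at $\alpha=1$, are theirs. We add the closed-form threshold, its necessity, and the sharp constant.

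Huh, Shapiro and Ham (2023) study noisy certification for a monopolist facing loss-averse buyers. Zhang and Li (2021) study accurate disclosure to loss-averse buyers, including by competing sellers. Bottega and De Freitas (2019) study an imperfect test in a duopoly with binary quality and no loss aversion. The preferences used here, with expected quality as the reference point, go back to Bell (1985) and Loomes and Sugden (1986).

That a less informative test can attract more applicants is known from Harbaugh and Rasmusen (2018) and Asseyer and Weksler (2024). The same force operates in Proposition 3, where disclosure is supported by the skeptical beliefs of Grossman (1981) and Milgrom (1981). The link between precision and the dispersion of posterior means, used in Proposition 2, is familiar from Ganuza and Penalva (2010).

Proposition 6 is an information-design result with an objective that is nonlinear in the distribution of posteriors. Bergemann, Heumann and Morris (2026) discuss nonlinear problems of this kind in terms of posterior means. Here willingness to pay also depends on posterior risk. We linearize the objective with the energy-distance identity (see Székely and Rizzo, 2013) and then test one posterior at a time, in the manner of Kamenica and Gentzkow (2011).

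## 3 Theoretical Framework

### 3.1 Model

Two risk-neutral sellers with zero production cost face a unit mass of buyers with unit demand. Each seller privately observes his quality $v$. Qualities are independent and take values $v_1<\dots<v_n$, $n\ge2$, with probabilities $q_k>0$. Let $F$ be the distribution function, $F_k=F(v_k)$, and $d_k=v_{k+1}-v_k$.

A *technology* consists of a finite set of outcomes and probabilities $\tau(s\mid v)$. SV's technology, which we call the *$\alpha$-technology*, is
$$\tau(v_j\mid v_k)=\alpha\,\mathbf 1\{j=k\}+\varepsilon q_j,\qquad \varepsilon=1-\alpha .$$
It is *accurate* if $\alpha=1$. Each seller chooses whether to pay a fee $c>0$ for the test and, if he pays, whether to disclose the outcome. His message is either a disclosed outcome, called a certificate, or non-disclosure, $ND$. Sellers see both messages and then set prices.

For a belief $\mu$ about quality, let $m(\mu)$ be its mean and define the expected loss
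$$L(\mu)=E_\mu\big(m(\mu)-v\big)^+=E_\mu\big(v-m(\mu)\big)^+ .$$
Buyers' willingness to pay (WTP) is
$$w(\mu)=m(\mu)-bL(\mu),\qquad b\ge0 .$$
For $b>1$ this can lie below the lowest possible quality. As in SV, the market is fully covered and beliefs about a seller depend only on his message. Adding a constant to all qualities makes every WTP positive without changing any profit. In the pricing stage, a seller with WTP $x$ whose rival has WTP $y$ earns $(x-y)^+$ (SV, Proposition 1).

**Definition 1.** An *equilibrium* is a symmetric, possibly mixed, certification and disclosure strategy together with beliefs, such that the strategy is optimal and beliefs follow Bayes' rule on the path. Under accurate certification, a certificate is believed even off the path. Other off-path beliefs are unrestricted.

The treatment of beliefs is that of SV. They consider pure strategies, and all noisy equilibria that we construct are pure.

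Let $w_s$ be the WTP after certificate $s$, and $w_0$ the WTP after $ND$. Let $W$ be the random WTP induced by a seller's message, with distribution function $R$. A message with WTP $x$ earns
$$u(x)=E(x-W)^+=\int_{-\infty}^xR(y)\,dy .$$
For a random variable $X$ with independent copy $X'$, put $\Gamma(X)=\frac12E|X-X'|$. This is a seminorm that vanishes only on constants. A seller's expected profit is
$$\Pi=Eu(W)-c\Pr(\text{certify})=\Gamma(W)-c\Pr(\text{certify}).\tag{1}$$
We write $g=\Gamma(v)$ for gross profit under full information.

For the $\alpha$-technology, *profile $l$* is the strategy in which exactly the types $v\ge v_l$ certify and they disclose exactly the outcomes $s\ge v_l$. We use the following notation for it.

- $P=\Pr(v\ge v_l)$ and $Q=1-P$.
- $\mu_C$ is the prior conditional on $v\ge v_l$, with expectation $E_C$ and mean $m_C$.
- For $l\ge2$, $\mu_N$ is the prior conditional on $v<v_l$, with mean $m_N$ and expected loss $L_N$.
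- $M_l(x)=\max\{E_C(x-v)^+,\,E_C(v-x)^+\}$.

The result to be improved is the following.

**SV theorem** (SV, Proposition 5). *Suppose that $d_1\le\dots\le d_{n-1}$, that $q_k>2F_{k-1}$ for all $k\ge2$, and that profile $l$ is an equilibrium with and without noise. Then noise raises profit if $\alpha$ is close to one and $b$ is large.*

All proofs of our propositions are in the Appendix.

### 3.2 Loss-Averse Buyers: Two Types

Two types suffice to show two sources of profit that the SV theorem does not capture. The first is a change in who certifies.

Let $n=2$ and suppose that both types certify and disclose. The posterior probability of $v_2$ is $p_1=\varepsilon q_2$ after the low certificate and $p_2=\alpha+\varepsilon q_2$ after the high one. A posterior $p$ gives WTP $v_1+d_1[p-bp(1-p)]$, so
$$\Gamma(W)=\alpha g\,\big|1+b\varepsilon(2q_2-1)\big|.\tag{2}$$
Unless $q_2=1/2$, the certificates carry different risks and profit grows without bound in $b$.

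The second source is a change in where the test errs.

**Example 1.** Take SV's values $v_1=1$, $v_2=3$ and $q_2=2/3$, so that $g=4/9$. When only the high type certifies, their Proposition 2 shows that the $\alpha$-technology can raise profit only if $b>1/2$.

Let $b=1/4$, and consider a test that is accurate except for a borderline grade. This grade has total probability $\delta$ and is equally likely to come from either type. If everyone certifies and discloses, WTP takes the values $1$, $15/8$ and $3$ with probabilities $\frac13-\frac\delta2$, $\delta$ and $\frac23-\frac\delta2$. Hence
$$\Gamma(W)=\frac49+\frac{\delta}{24}-\frac{\delta^2}{2},$$
which exceeds $g$ for $0<\delta<1/12$. Both types gain from the test when the fee is small.

### 3.3 General Case

#### 3.3.1 Accurate-Certification Benchmark

**Proposition 1.** *Let certification be accurate.*

*(i) For all $b\ge0$ and $c>0$ an equilibrium exists, and every equilibrium has $\Pi\le g$.*

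*(ii) Profile 1 is never an equilibrium. Profile $l\ge2$ is an equilibrium if and only if*
$$Q(v_{l-1}-m_N+bL_N)\le c\le Q(v_l-m_N+bL_N).\tag{3}$$
*In particular, for $c\le q_1d_1$, profile 2 is an equilibrium with profit $g-(1-q_1)c$.*

The bound in (i) does not depend on $b$. Loss aversion lowers the value of an uncertified product, which benefits certified sellers. But it also draws sellers into certification until the marginal one no longer gains, and this caps the benefit.

#### 3.3.2 Risk-Neutral Buyers

**Proposition 2.** *Let $b=0$. For every fee, no equilibrium under any technology is more profitable than any equilibrium under accurate certification.*

With risk-neutral buyers, WTP is the posterior mean. Noise makes a seller's own WTP and his rival's less dispersed, and his payoff is convex in each.

#### 3.3.3 Loss-Averse Buyers: Arbitrary Precision

**Proposition 3.** *Suppose that the prior does not consist of two equally likely values. Fix $\alpha\in(0,1)$ and $c>0$, and let*
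$$\gamma=\Gamma\big(M_1(\alpha v+\varepsilon Ev)\big).$$
*Then $\gamma>0$, and the following hold under the $\alpha$-technology.*

*(i) If*
$$b\ \ge\ \frac{2g+c/\varepsilon}{\varepsilon\gamma},$$
*then profile 1 is an equilibrium and is strictly more profitable than every equilibrium under accurate certification. Its profit is at least $b\varepsilon\gamma-\alpha g-c$.*

*(ii) If $q_{n-1}\ne q_n$, then for all sufficiently large $b$, profile 1 is the only equilibrium among profiles $1,\dots,n$.*

Different certificates carry different expected losses, so the dispersion of WTP grows linearly in $b$. An erroneous outcome is a draw from the prior. Every type can therefore secure a fraction $\varepsilon$ of average gross profit by taking the test, and for large $b$ this covers the fee. Under accurate certification, wider participation removes risk. Under noise, risk remains even when everyone participates.

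The excluded prior is a true exception. By (2), profile 1 then earns $\alpha g-c$ for every $b$. If it is an equilibrium, then $c\le g<q_1d_1$, and accurate certification earns the larger amount $g-c/2$. Profile 2 is not an equilibrium for large $b$, by the case $l=n$ in the proof of (ii).

#### 3.3.4 Loss-Averse Buyers: Small Noise

Proposition 3 fixes the noise and raises $b$. We now fix $b$ and let the noise vanish, keeping the strategies unchanged. By Proposition 1, only profiles $l\ge2$ are relevant. Define
$$\Delta=m_C-m_N,\qquad \theta=\mu_N(v\le m_N),\qquad r_j=\Pr(v<v_j)-\Pr(v>v_j).$$
Let $g_C$ be $\Gamma(v)$ computed under $\mu_C$, and put
$$B=Q^2\Delta+P(1+Q)g_C>0,\qquad J=Q\,(P\theta\Delta-QL_N)-\sum_{j\ge l}q_jr_jM_l(v_j).$$
Write $\Pi^\alpha$ for the profit of profile $l$ under the $\alpha$-technology.

**Proposition 4.** *Fix any prior and any $l\ge2$.*

*(i) For every $b\ge0$, as $\varepsilon\downarrow0$,*
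$$\Pi^\alpha-\Pi^1=\varepsilon P\,(bJ-B)+O(\varepsilon^2).$$
*Thus, if $J\le0$, small noise lowers profit for every $b$. If $J>0$, it lowers profit for $b<B/J$ and raises it for $b>B/J$.*

*(ii) If $J>0$ and $b_0>B/J$, there is $\alpha_0<1$ such that $\Pi^\alpha>\Pi^1$ for all $\alpha\in(\alpha_0,1)$, all $b\ge b_0$ and all $c$.*

*(iii) Fix $b$ and a fee in the interior of the interval (3), which is nonempty. Then profile $l$ is an equilibrium at $\alpha=1$ and at all $\alpha$ close to one.*

The conclusion of the SV theorem therefore holds exactly when $J>0$. The term $B$ measures the cost of noise with risk-neutral buyers. The first part of $J$ is the net effect of sending some good products into the uncertified pool. In the second part, $M_l(v_j)$ measures the risk added to certificate $j$, and $r_j$ records its rank. Risk raises profit when it falls on a certificate that is more often outranked by the rival's message than the reverse. It lowers profit in the opposite case.

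**Example 2.** Let quality be uniform on $\{1,2,3\}$ and let $l=2$. The SV theorem does not apply. Here $J=2/9$ and $B=7/18$, so the critical degree of loss aversion is $7/4$.

The criterion also identifies the best constant in the SV theorem. Let $\varphi=(1+\sqrt5)/2$.

**Proposition 5.** *(i) For a profile $l\ge2$, $J>0$ whenever $P\theta\Delta>QL_N$ and either $l=n$ or $2q_n\ge1+Q$.*

*(ii) If $d_1\le\dots\le d_{n-1}$ and $q_k\ge\varphi F_{k-1}$ for all $k\ge2$, then $J>0$ for every $l\ge2$.*

*(iii) For every $\kappa<\varphi$ there is an equally spaced prior with $q_k>\kappa F_{k-1}$ for all $k\ge2$ and with $J<0$ at $l=n$.*

In the example behind (iii), only the top type certifies and the uncertified pool is nearly homogeneous. With growth constant $\kappa$, a disappointing product in the pool falls short by about $1+1/\kappa$ quality steps. Certified sellers outnumber the pool by the factor $\kappa$. The two quantities balance at $\kappa=\varphi$.

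#### 3.3.5 Loss-Averse Buyers: Arbitrary Technologies

The $\alpha$-technology adds risk to high and low certificates alike. Proposition 4 suggests that sellers do better when errors are confined to low ranks.

A *borderline technology* $(k,p,\delta)$ has one extra outcome, $*$. Here $k<n$, $p\in(0,1)$, and $\delta>0$ is small. Type $v_k$ receives $*$ with probability $\delta(1-p)/q_k$, and type $v_{k+1}$ receives it with probability $\delta p/q_{k+1}$. In all other cases the test reports true quality. Define
$$b^\circ=\begin{cases}0,&q_1<1/2,\\ 2q_1,&q_1\ge1/2.\end{cases}$$

**Proposition 6.** *Fix any prior.*

*(i) If $b>b^\circ$, there is a borderline technology that, for all sufficiently small fees, has an equilibrium strictly more profitable than every accurate equilibrium. Its parameter $\delta$ can be chosen arbitrarily small.*

*(ii) If $b\le b^\circ$, there is $\bar c>0$, depending only on $b$ and the prior, with the following property. For $c<\bar c$, no equilibrium under any technology earns more than the accurate equilibrium profit $g-(1-q_1)c$.*

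*(iii) Let $b>0$, and let $c$ be any fee at which a profile $l$ with $F_l<1/2$ is an accurate equilibrium. Then some borderline technology has a strictly more profitable equilibrium at that fee, with the same certifying types.*

If $q_1<1/2$, a grade between the two lowest qualities lies below the median. Any discount on it moves it away from most rival products and raises the dispersion of WTP. If $q_1\ge1/2$, a small discount moves the grade toward most rival products. Noise then pays only if the grade falls far enough below the worst quality, which requires $b>2q_1$. Part (ii) shows that no more elaborate test lowers this requirement when fees are small.

## 4 Conclusion

Profitable noise does not depend on a top-heavy quality distribution. With SV's test and strong enough loss aversion, it arises at every interior precision and every fee, for all finite priors except two equally likely values. With small noise and fixed threshold strategies, it is governed by the sign of $bJ-B$. With a freely chosen test and small fees, it depends only on $b$ and the probability of the worst quality.

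These results have limits. Proposition 3 does not rank every noisy equilibrium, since pessimistic beliefs also support one without certification, and its bound on $b$ can be large. Proposition 4 does not decide the boundary case $bJ=B$. The converse in Proposition 6 concerns small fees. Finding the most profitable test at an arbitrary fee, and treating more than two sellers, remain open.

## Appendix A. Proofs

We begin with three lemmas.

**Lemma 1.** *In every equilibrium $u(w_0)=0$. Hence type $v_k$ has gross return*
$$U_k=\sum_s\tau(s\mid v_k)\,u(w_s)$$
*from certifying, and his equilibrium payoff is $(U_k-c)^+$.*

**Proof.** A seller who sends an on-path message with the lowest WTP earns zero in the pricing stage. If $u(w_0)>0$, this message is not $ND$, and he gains by sending $ND$ instead. So $u(w_0)=0$, and disclosure is always weakly optimal. ∎

Conversely, suppose that beliefs give $u(w_0)=0$. A strategy is then optimal if it withholds only outcomes with $u(w_s)=0$, certifies when $U_k>c$, and does not certify when $U_k<c$. We verify equilibria in this way.

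**Lemma 2.** *Consider profile $l$ with $\alpha\in(0,1]$, and put*
$$\lambda=\frac{\alpha}{1-\varepsilon Q},\qquad \eta=\frac{\varepsilon P}{1+\varepsilon P}.$$

*(a) Certificate $v_j$, $j\ge l$, has probability $\rho_j=q_j(1-\varepsilon Q)$, posterior mean $x_j=\lambda v_j+(1-\lambda)m_C$, and expected loss $L_j=(1-\lambda)M_l(x_j)$.*

*(b) If $l\ge2$, $ND$ has probability $\rho_0=Q(1+\varepsilon P)$ and posterior $(1-\eta)\mu_N+\eta\mu_C$.*

*(c) If $\alpha<1$ and $l<n$, then $L_l,\dots,L_n$ are all equal only if $l=n-1$ and $q_{n-1}=q_n$.*

**Proof.** (a) Certificate $v_j$ arises from a successful test with probability $\alpha q_j$ and from a random draw with probability $\varepsilon Pq_j$. Since $\alpha+\varepsilon P=1-\varepsilon Q$, the posterior puts weight $\lambda$ on $v_j$ and weight $1-\lambda$ on $\mu_C$.

If $v_j\ge m_C$, then $m_C\le x_j\le v_j$, and the first formula for $L$ gives $L_j=(1-\lambda)E_C(x_j-v)^+$. If $v_j\le m_C$, then $v_j\le x_j\le m_C$, and the second gives $L_j=(1-\lambda)E_C(v-x_j)^+$. In each case the expectation is the larger of the two in $M_l(x_j)$, because
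$$E_C(x-v)^+-E_C(v-x)^+=x-m_C .$$

(b) The message $ND$ is sent by the non-certifiers, of mass $Q$, and by certifiers who draw a low outcome, of mass $\varepsilon PQ$. The latter have distribution $\mu_C$.

(c) The function $M_l$ is strictly decreasing on $[v_l,m_C]$ and strictly increasing on $[m_C,v_n]$, so it takes each value at most twice there. The $x_j$ are distinct and $\lambda<1$, so equality forces $l=n-1$.

In that case let $p=q_n/P$. The two posteriors put probabilities $(1-\lambda)p$ and $\lambda+(1-\lambda)p$ on $v_n$. A probability $y$ gives expected loss $d_{n-1}y(1-y)$. Equal losses therefore require the two probabilities to sum to one, which means $p=1/2$. ∎

**Lemma 3** (energy-distance identity). *Let $X$ and $Y$ take finitely many values and have distribution functions $R_X$ and $R_Y$. Put $h(x)=E|x-Y|$. Then*
$$\Gamma(X)-\Gamma(Y)=Eh(X)-Eh(Y)-\int(R_X-R_Y)^2 .$$

**Proof.** Writing $|x-y|$ as the length of the interval between $x$ and $y$ gives
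$$Eh(X)=\int\big[R_X(1-R_Y)+R_Y(1-R_X)\big],\qquad \Gamma(X)=\int R_X(1-R_X),$$
and likewise for $\Gamma(Y)$. Thus $Eh(X)-\Gamma(X)-\Gamma(Y)=\int(R_X-R_Y)^2$. Finally, $Eh(Y)=2\Gamma(Y)$. ∎

### Proof of Proposition 1

*Existence.* For $z\in[q_1,1]$, let the lowest mass $z$ of sellers stay uncertified and let the others certify and disclose. The WTP $w_0(z)$ of the pool is continuous in $z$. For $F_{k-1}\le z\le F_k$, with $F_0=0$, type $v_k$ has gross return
$$H_k(z)=z\,(v_k-w_0(z)).$$
Returns are nondecreasing in type, and $H_1(F_1)=0$.

If $H_k(F_k)<c$ for all $k$, then $z=1$ is an equilibrium. Otherwise let $k\ge2$ be the first index with $H_k(F_k)\ge c$. If $H_k(F_{k-1})\ge c$, then $z=F_{k-1}$ is an equilibrium, since $H_{k-1}(F_{k-1})<c$. If not, continuity gives $z\in(F_{k-1},F_k]$ with $H_k(z)=c$, and this $z$ is an equilibrium.

*The bound.* Take any equilibrium. The function $u$ is continuous, unbounded, and strictly increasing where positive, so a unique $t$ solves $u(t)=c$. Types above $t$ certify and disclose. Types below $t$ do not certify. By Lemma 1, $w_0<t$. Hence
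$$R(x)=F(x)\quad\text{for }x\ge t.\tag{4}$$
A type $v_k>t$ earns $u(v_k)-u(t)=\int_t^{v_k}F$, and other types earn zero. Therefore
$$\Pi=\int_t^\infty F(1-F)\le g .$$

*Part (ii).* Under profile 1, $U_1=0<c$. Under profile $l\ge2$, $w_0=m_N-bL_N\le v_{l-1}$. Hence $U_{l-1}=Q(v_{l-1}-w_0)$ and $U_l=Q(v_l-w_0)$, which gives (3). For $l=2$ we have $W=v$, and (1) gives the stated profit. ∎

### Proof of Proposition 2

Let $u_F(x)=E(x-v)^+$ and $\psi=(u_F-c)^+$. Both functions are convex. With $b=0$, $W$ is the conditional expectation of $v$ given the message, so $u\le u_F$ by Jensen's inequality.

In any equilibrium, a certifier whose message has WTP $W$ receives $u(W)-c$, and a non-certifier receives zero. A second use of Jensen's inequality gives
$$\Pi\le E\big(u(W)-c\big)^+\le E\psi(W)\le E\psi(v).$$

In an accurate equilibrium, $EW=Ev$ and (4) imply that, for $x\ge t$,
$$u(x)=x-EW+\int_x^\infty(1-R)=u_F(x).$$
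In particular $u_F(t)=c$. So every type $v_k$ earns $\psi(v_k)$, and the bound is attained. ∎

### Proof of Proposition 3

Lemma 2(c) with $l=1$ gives $\gamma>0$.

(i) Under profile 1, certificate $v_j$ has probability $q_j$ and WTP
$$w_j=x_j-b\varepsilon M_1(x_j),\qquad x_j=\alpha v_j+\varepsilon Ev .$$
Since $\Gamma$ is a seminorm,
$$\Gamma(W)\ \ge\ b\varepsilon\gamma-\alpha g\ >\ g+c/\varepsilon .\tag{5}$$
After the off-path message $ND$, let buyers hold the posterior of a certificate with the lowest WTP. Then $u(w_0)=0$, and for every $k$,
$$U_k=\alpha u(w_k)+\varepsilon\sum_jq_ju(w_j)\ge\varepsilon\Gamma(W)>c .$$
So profile 1 is an equilibrium. By (5), its profit $\Gamma(W)-c$ satisfies the stated bound and exceeds $g$. Proposition 1(i) completes the comparison.

(ii) Suppose that profile $l\ge2$ is an equilibrium. Type $v_1$ does not certify. Using $\rho_j\le q_j$ and $u(w_0)=0$,
$$c\ \ge\ U_1\ \ge\ \varepsilon\sum_{j\ge l}q_ju(w_j)\ \ge\ \varepsilon\sum_{j\ge l}\rho_ju(w_j)=\varepsilon\Gamma(W).$$
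Write $W=X-bY$, where $X$ is the posterior mean and $Y$ is the expected loss. Their distribution does not depend on $b$, and
$$c\ge\varepsilon\big(b\Gamma(Y)-\Gamma(X)\big).$$
This fails for large $b$ unless $Y$ is constant. If $l<n$, Lemma 2(c) shows that $Y$ is not constant. If $l=n$, the certificate has zero expected loss, while $ND$ has a nondegenerate posterior and hence positive expected loss. There are finitely many profiles, so the claim follows. ∎

### Proof of Proposition 4

Order the messages as $0<l<\dots<n$, where $0$ stands for $ND$. Let $x_0$ and $L_0$ be the posterior mean and expected loss after $ND$. Following SV, define
$$K_0(\varepsilon)=\sum_{i<j}\rho_i\rho_j(x_j-x_i),\qquad K_1(\varepsilon)=\sum_{i<j}\rho_i\rho_j(L_i-L_j).$$
Then
$$\Gamma(W)=\sum_{i<j}\rho_i\rho_j|w_j-w_i|\ \ge\ K_0(\varepsilon)+bK_1(\varepsilon).\tag{6}$$
At $\varepsilon=0$ the WTPs are strictly increasing in this order for every $b$, so (6) is an equality. By continuity, it remains an equality for fixed $b$ and small $\varepsilon$. The expected fee $cP$ does not depend on $\varepsilon$.

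*The quality term.* By Lemma 2,
$$1-\rho_0=P(1-\varepsilon Q),\qquad \rho_0(1-\eta)=Q,\qquad x_0=m_N+\eta\Delta .$$
Conditional on disclosure, the certificate has distribution $\mu_C$ and the average posterior mean is $m_C$. Therefore
$$\begin{aligned}K_0(\varepsilon)&=\rho_0(1-\rho_0)(1-\eta)\Delta+(1-\rho_0)^2\lambda g_C\\&=PQ(1-\varepsilon Q)\Delta+P^2(1-\varepsilon Q)(1-\varepsilon)g_C\\&=K_0(0)-\varepsilon PB+O(\varepsilon^2).\end{aligned}\tag{7}$$

*The loss term.* For small $\varepsilon$, no quality lies in $(m_N,x_0]$. A buyer facing $ND$ can then suffer a loss only when $v\le m_N$, so
$$L_0=(1-\eta)(L_N+\theta\eta\Delta).$$
For $j\ge l$, let $r_j(\varepsilon)=\sum_{i<j}\rho_i-\sum_{i>j}\rho_i$, where the sums run over messages. Then $r_j(\varepsilon)=r_j+O(\varepsilon)$. Since $\rho_j(1-\lambda)=\varepsilon Pq_j$,
$$\begin{aligned}K_1(\varepsilon)&=\rho_0(1-\rho_0)L_0-\sum_{j\ge l}\rho_jr_j(\varepsilon)L_j\\&=PQ(1-\varepsilon Q)(L_N+\theta\eta\Delta)-\varepsilon P\sum_{j\ge l}q_jr_j(\varepsilon)M_l(x_j)\\&=K_1(0)+\varepsilon PJ+O(\varepsilon^2).\end{aligned}\tag{8}$$
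The last step uses $\eta=\varepsilon P+O(\varepsilon^2)$, $x_j=v_j+O(\varepsilon)$, and the Lipschitz continuity of $M_l$. Equations (6)–(8) prove (i).

(ii) By (7) and (8), for all small $\varepsilon>0$ we have $K_1(\varepsilon)>K_1(0)$ and
$$K_0(\varepsilon)-K_0(0)+b_0\big(K_1(\varepsilon)-K_1(0)\big)>0 .$$
The inequality persists when $b_0$ is replaced by any larger $b$. Now apply (6).

(iii) The case $\alpha=1$ is Proposition 1(ii). For $\alpha<1$, let buyers treat an off-path certificate as they treat $ND$. For small $\varepsilon$, $w_0$ is the lowest WTP, so the disclosure rule is optimal. As $\varepsilon\to0$, $U_k\to0<c$ for $k<l$. For $k\ge l$, $U_k$ tends to its accurate value, which is at least $Q(v_l-m_N+bL_N)>c$. ∎

### Proof of Proposition 5

(i) It suffices to show that $S=\sum_{j\ge l}q_jr_jM_l(v_j)\le0$. If $l=n$, then $M_l(v_n)=0$ and $S=0$.

Let $l<n$, and put $y_j=v_n-v_j$ and $T=\sum_{j\ge l}q_jy_j$. Then
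$$M_l(v_n)=T/P,\qquad r_n=1-q_n .$$
For $l\le j<n$,
$$M_l(v_j)\ge q_ny_j/P,\qquad r_j\le1-2q_n<0 .$$
In the sum $\sum_{l\le j<n}q_jr_j$, comparisons within the block $l\le j<n$ cancel, so the sum equals $(P-q_n)(Q-q_n)$. The $q$-weighted average of $-r_j$ on the block is therefore $q_n-Q$. Both $-r_j$ and $y_j$ decrease in $j$, so Chebyshev's sum inequality gives
$$\sum_{l\le j<n}q_j(-r_j)y_j\ge(q_n-Q)T .$$
Hence
$$S\le\frac{q_nT}{P}\,(1-2q_n+Q)\le0 .$$

(ii) We check the conditions of (i). Since $1+\varphi=\varphi^2$, the hypothesis gives $F_{k-1}\le\varphi^{-2}F_k$. Thus $q_n\ge1-\varphi^{-2}=\varphi^{-1}$. If $l<n$, then
$$Q\le F_{n-2}\le\varphi^{-4}<\varphi^{-3}=2\varphi^{-1}-1\le2q_n-1 .$$

It remains to prove $P\theta\Delta>QL_N$. For $l=2$ this holds because $L_N=0$. Let $l\ge3$, and define
$$a_k=v_k-E[v\mid v\le v_k]=\sum_{i<k}d_i\frac{F_i}{F_k}.$$
Then $a_1=0$. For $k\ge2$, since the gaps are nondecreasing,
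$$0<a_k<d_{k-1}\sum_{i\ge1}\varphi^{-2i}=d_{k-1}/\varphi .$$
So $m_N=v_{l-1}-a_{l-1}$ lies strictly between $v_{l-2}$ and $v_{l-1}$, and
$$\frac{L_N}{\theta}=m_N-v_{l-2}+a_{l-2}<\Big(1+\frac1\varphi\Big)d_{l-2}\le\varphi d_{l-1}\le\varphi\Delta .$$
Since $P\ge q_l\ge\varphi Q$, we obtain $QL_N<P\theta\Delta$.

(iii) Choose $\kappa'$ with $\max\{\kappa,0\}<\kappa'<\varphi$. Then $1+1/\kappa'>\kappa'$, so we can fix $n\ge3$ with
$$A=\sum_{i=0}^{n-3}(1+\kappa')^{-i}>\kappa' .$$
Let $v_k=k$. For a small $\xi>0$, define the prior by $F_n=1$, $F_{n-2}=\xi F_{n-1}$, and $F_{k-1}=F_k/(1+\kappa')$ for all $2\le k\le n$ with $k\ne n-1$. Then $q_k>\kappa F_{k-1}$ for every $k\ge2$.

Take $l=n$. We have $P=\kappa'Q$ and $v_{n-1}-E[v\mid v\le v_{n-2}]=A$, so $m_N=v_{n-1}-\xi A$. For $\xi A<1$ it follows that
$$\theta=\xi,\qquad \Delta=1+\xi A,\qquad L_N=\xi(1-\xi)A .$$
Thus
$$J=Q^2\xi\,\big[\kappa'(1+\xi A)-(1-\xi)A\big],$$
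which is negative for small $\xi$. ∎

### Proof of Proposition 6

Consider a borderline technology $(k,p,\delta)$ under which types $v_k$ and $v_{k+1}$ certify and disclose. The outcome $*$ has probability $\delta$ and WTP
$$w_*=v_k+pd_k\big(1-b(1-p)\big).$$
Let $Y$ be the WTP variable when the same types certify and disclose and $\delta=0$. Put $h(x)=E|x-Y|$. The distribution functions of $W$ and $Y$ differ by at most $\delta$, and only on a fixed bounded interval. Lemma 3 therefore gives
$$\Gamma(W)=\Gamma(Y)+\delta\sigma+O(\delta^2),\qquad \sigma=h(w_*)-(1-p)h(v_k)-p\,h(v_{k+1}).\tag{9}$$
On $[v_k,v_{k+1}]$ the function $h$ has slope $2F_k-1$. If $b(1-p)<1$, then $w_*$ lies strictly inside this interval and
$$\sigma=(1-2F_k)\,b\,p(1-p)\,d_k .\tag{10}$$

*Part (i).* Let $k=1$, and let all types certify and disclose, so that $Y=v$.

If $q_1<1/2$, choose $p$ with $b(1-p)<1$. Then $\sigma>0$ by (10).

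If $q_1\ge1/2$, choose $p$ with $b(1-p)>2q_1$. Then $w_*<v_1$. Since $h$ has slope $-1$ to the left of $v_1$,
$$\sigma=pd_1\big(b(1-p)-1\big)-pd_1(2q_1-1)=pd_1\big(b(1-p)-2q_1\big)>0 .$$

In both cases, (9) gives $\Gamma(W)>g$ for all small $\delta$. Fix such a $\delta$, small enough that every outcome has positive probability. After $ND$, let buyers hold the posterior of the outcome with the lowest WTP.

Each type receives, with positive probability, an outcome whose WTP is above the lowest. For $v_1$ this is because $w_*\ne v_1$. For the other types it is because their true grade exceeds $v_1$. So every $U_j$ is positive. For
$$c<\min\{U_1,\dots,U_n,\ \Gamma(W)-g\},$$
the strategy is an equilibrium with profit above $g$. Proposition 1(i) completes the proof.

*Part (ii).* For $b=0$, use Propositions 1(ii) and 2. Otherwise $q_1\ge1/2$ and $0<b\le2q_1$. Let $h(x)=E|x-v|$.

**Step 1: $h(w(\mu))\le E_\mu h(v)$ for every belief $\mu$.** Write $m$, $L$ and $w$ for $m(\mu)$, $L(\mu)$ and $w(\mu)$. The function $h$ is convex, so it suffices to show $h(w)\le h(m)$. Its slope is $-1$ to the left of $v_1$ and at least $2q_1-1\ge0$ to the right.

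If $w\ge v_1$, the claim follows from $w\le m$. If $w<v_1$, use $L=E_\mu(v-m)^+\le m-v_1$ to obtain
$$h(w)-h(v_1)=v_1-w\le(b-1)(m-v_1)\le(2q_1-1)(m-v_1)\le h(m)-h(v_1).$$

**Step 2: gross profit.** Take any technology and any equilibrium. On-path posteriors average to the prior, so Step 1 gives $Eh(W)\le Eh(v)$. By Lemma 3,
$$\Gamma(W)\le g-\int(R-F)^2 .\tag{11}$$

**Step 3: fees.** Suppose that $\Pi>g-(1-q_1)c$. By (1) and (11), the probability of certification is below $1-q_1$. So some type $v_k$ with $k\ge2$ does not certify with probability one. By Lemma 1, $U_k\le c$, and hence
$$E[u(W)\mid v=v_k]\le c .\tag{12}$$

Inequality (11) also gives $\int(R-F)^2<c$. Both $W$ and $v$ lie in the interval $[v_1-b(v_n-v_1),v_n]$, whose length is $\Lambda=(1+b)(v_n-v_1)$. By the Cauchy–Schwarz inequality,
$$\int|R-F|\le\zeta:=\sqrt{\Lambda c}.$$
It follows that
$$u(v_k)\ge\int_{-\infty}^{v_k}F-\zeta\ge q_1d_1-\zeta .$$

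Let $\bar L$ be the average expected loss over messages. Then
$$b\bar L=Ev-EW=\int(R-F)\le\zeta .$$
The mean absolute deviation of a belief is twice its expected loss, so
$$E|v-W|\le(2+b)\bar L\le(2+b)\zeta/b .$$
Since $u$ is 1-Lipschitz,
$$E[u(W)\mid v=v_k]\ \ge\ q_1d_1-\zeta\left(1+\frac{2+b}{b\min_jq_j}\right).$$
As $c\to0$, the right side tends to $q_1d_1>0$. This contradicts (12) for all $c$ below some $\bar c\le q_1d_1$ that depends only on $b$ and the prior.

*Part (iii).* Since $F_l<1/2$, we have $l<n$. Take $k=l$ and choose $p$ with $b(1-p)<1$. Let the types $v\ge v_l$ certify and disclose, and let buyers believe off-path certificates.

The uncertified pool is the same as in the accurate equilibrium. Because $w_*>v_l$, the function $u$ is unchanged on $(-\infty,v_l]$. Non-certifiers therefore have the same incentives as before, and each certifier has gross return at least $u(v_l)\ge c$. So the strategy is an equilibrium, with the same expected fee. By (9) and (10), its profit is strictly higher for small $\delta$. ∎
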